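# LOWER BOUNDS FOR DAMPED NEWTON STEPS IN RISK BUDGETING AND IN THE BARRIER METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spinu's damped Newton method computes risk budgeting weights much faster in practice than its guarantee predicts. We study its worst case. For $N$ assets with equal budgets and a polynomially conditioned correlation matrix, it can need $\Omega(N)$ iterations, which matches the known upper bound up to a factor $\log N$. This holds for all step sizes between a fixed fraction of Nesterov's step and 1. On the same instance, every sequence of step sizes in $(0,1]$ needs $\Omega(N^{2/3})$ iterations. Both bounds also hold for one constant-factor update of the primal logarithmic barrier method, started on the central path of a linear program with $N$ constraints. With unequal budgets and only 66 assets, the iteration count can be exponential in the bit length of the input, both for Spinu's step and for backtracking.

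## 1. Introduction

Let $C$ be a positive definite $N\times N$ correlation matrix, with condition number $\kappa_C$. Let $b$ be a vector of risk budgets, scaled so that $\min_i b_i=1$, and put $S=\sum_i b_i$. Up to normalization, the long-only risk budgeting portfolio is the positive solution of $Cx=b/x$, where products and quotients of vectors are taken entrywise. Equal budgets give *risk parity*. The solution minimizes

$$F(x)=\tfrac12x^TCx-\sum_i b_i\log x_i .$$

By a *damped Newton iteration* we mean a sequence in the domain of $F$ with

$$x_{j+1}=x_j+t_j\Delta x_j,\qquad \Delta x_j=-F''(x_j)^{-1}F'(x_j),\qquad 0<t_j\le1. \tag{1}$$

Its Newton decrement is $\lambda_j=(-F'(x_j)^T\Delta x_j)^{1/2}$. The *standard start* is the positive multiple $x_0$ of $(1,\dots,1)$ with $x_0^TCx_0=S$.

Spinu [S13] uses this start and the step

$$t_j=\frac1{1+\delta_j},\qquad \delta_j=\|\Delta x_j/x_j\|_\infty\le\lambda_j, \tag{2}$$

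until $\lambda_j$ falls below about $0.36$. He proves that this takes fewer than $9.4\,S\log(\kappa_CN)$ iterations, yet all his experiments ended in fewer than 16. For equal budgets, path following needs only $O(\sqrt N\log(\kappa_CN))$ Newton steps [KK92]. One would therefore like to know whether the analysis is wasteful, whether a better step rule would help, and whether the method runs in polynomial time for general budgets.

For fixed $0<\tau\le1$, consider the condition

$$t_j\ge\frac{\tau}{1+\lambda_j}\quad\text{for all } j. \tag{3}$$

It covers Spinu's step, Nesterov's step $1/(1+\lambda_j)$, and exact minimization over $t\in[0,1]$. It also covers backtracking from $t=1$ with Armijo constant below $1/2$ [BV04, §9.6.4].

**Theorem 1.1.** *Fix $\tau\in(0,1]$. There is $c_0>0$ such that, for every sufficiently large even $N$, some correlation matrix with $\kappa_C\le N^{O(1)}$ has the following property. For $b=(1,\dots,1)$, every iteration (1) from the standard start satisfies:*

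*(a) $\lambda_j\ge1$ for all $j\le c_0N^{2/3}$;*

*(b) $\lambda_j\ge1$ for all $j\le c_0N$, if (3) holds.*

Thus Spinu's bound for risk parity is sharp up to its logarithm. Even step sizes in $(0,1]$ chosen with knowledge of the solution cannot match path following.

**Theorem 1.2.** *Fix either the rule (2), or backtracking from $t=1$ with a rational contraction factor $q\in(0,1)$ and an Armijo constant in $(0,1)$. For every sufficiently large integer $H$ there are a rational $66\times66$ correlation matrix and rational budgets, of total length $O(\log H)$ bits, on which the iteration from the standard start, in exact arithmetic, has $\lambda_j\ge1$ for all $j\le H$.*

The construction behind Theorem 1.1 also applies to linear programming. The primal barrier method minimizes $\Phi_\mu(z)=c^Tz/\mu-\sum_{k=1}^N\log s_k(z)$, where the $s_k$ are the slacks, for decreasing values of $\mu$. Dividing $\mu$ by a constant costs $O(\sqrt N)$ Newton steps if done in small updates. For one large update the classical bound is only $O(N)$ ([G91], [NN94], [BV04, §11.5]). This gap is real.

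**Theorem 1.3.** *Fix $\tau\in(0,1]$ and $\Theta>1$. There is $c_0>0$ such that, for every sufficiently large $N$, some linear program with two variables and $N$ inequalities (with repetitions) has the following property. Every iteration (1) for $\Phi_{1/\Theta}$, started at the exact minimizer of $\Phi_1$, satisfies (a) and (b) of Theorem 1.1.*

The closest earlier work is Powell's linear lower bound for Karmarkar's algorithm [P93]. The idea of making the iterates creep along a polygon that approximates a conic is his. Lower bounds for potential reduction methods also appear in [BL97]. Todd and Ye [TY96] obtain $\Omega(N^{1/3})$ for long-step primal-dual methods. Deza, Nematollahi and Terlaky [DNT08] obtain nearly $\sqrt N$ for path following by repeating constraints, a device we borrow. The examples of [ABGJ18] need a number of steps exponential in the dimension, but their data are exponentially long. In the other direction, faster algorithms for $Cx=1/x$ are known when $C$ is an M-matrix [V25], [LST26].

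Our theorems do not cover steps longer than the full Newton step, and hence not unrestricted exact line search. They do not cover primal-dual methods. We do not know whether the exponent $2/3$ is optimal, and the constants are far too poor to conflict with practical experience.

The next result lets us choose the starting point freely.

**Proposition 1.4.** *Let $C$ be positive definite of order $m$, let $b,x^0>0$, and put $C^0=\operatorname{diag}(x^0)\,C\operatorname{diag}(x^0)$. There is a correlation matrix $\tilde C$ of order $2m$, with $\kappa_{\tilde C}\le2m\kappa_{C^0}$, such that the iterations for $(\tilde C,(b,b))$ from the standard start reproduce those for $(C,b)$ from the multiple of $x^0$ with $x^TCx=\sum b_i$. Relative steps are unchanged, $F$ is doubled up to a constant, and $\lambda$ is multiplied by $\sqrt2$.*

*Proof.* Newton's method is invariant under linear changes of variable, so we may replace $(C,x^0)$ by $(C^0,\mathbf 1)$. With $D=\operatorname{tr}C^0$, consider the quadratic form

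$$\tfrac12(x+x')^TC^0(x+x')+\sum_i\big(D-\tfrac12C^0_{ii}\big)(x_i-x_i')^2 .$$

Its diagonal entries all equal $D$. Its eigenvalues are those of $C^0$ together with $m$ numbers in $[D,2D]$. Let $\tilde C$ be its matrix divided by $D$. By symmetry the iterates stay on $x=x'$, where the form equals $2x^TC^0x$. □

## 2. Newton's algorithm near a parabola

A straight step of length $h$ along a parabola loses $h^2$ of its clearance from the curve. We arrange that the barrier restores this clearance too slowly to allow fast progress.

**2.1. Preliminaries.** Outside Section 5, $K$ denotes an absolute constant that may change from line to line. We fix $\gamma>0$, sufficiently small in terms of $\tau$ and $\Theta$. We then take $N$ large and put $L=\gamma^2N$. The symbol $o(1)$ refers to $N\to\infty$.

Define the density

$$\rho(u)=\gamma\Big(L^{-1/3}+\max(|u|/L-1,\,0)^2\Big)\quad\text{for } |u|\le4L,$$

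and $\rho=0$ elsewhere. The *nodes* $u_1<\dots<u_n$ are the points of $(-4L,4L]$ at which $\int_{-4L}^u\rho$ is an integer. We have $n\le19\gamma L$, and distinct nodes are at least 2 apart. Also,

$$|(\log\rho)'|\le L^{-5/6}\quad\text{on }(-4L,4L). \tag{4}$$

For a point $(\xi,\eta)$ of the plane put

$$\epsilon=\eta-\xi^2,\qquad v_k=u_k-\xi,\qquad s_k=\eta-2u_k\xi+u_k^2=\epsilon+v_k^2 .$$

The slacks $s_k$ define a polygon whose sides are tangent to the parabola $\epsilon=0$. We write a direction as $(\Delta\xi,\Delta\eta)=(\theta,\nu+2\xi\theta)$. A step of size $t$ changes $s_k$ by $t(\nu-2v_k\theta)$ and leads to

$$\xi_+=\xi+t\theta,\qquad \epsilon_+=\epsilon+t\nu-(t\theta)^2. \tag{5}$$

We work in the region

$$\mathcal R=\{|\xi|\le3L,\ \epsilon\le L^{3/4}\}\cup\mathcal R_0,\qquad \mathcal R_0=\{|\xi|\le L/2,\ \epsilon\le4L^{4/3}\}.$$

Let $\sigma=1/\rho(\xi)$ be the local spacing of the nodes, and let $\ell=\max(\epsilon,\sigma^2)^{1/2}$. In $\mathcal R$,

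$$1/(5\gamma)\le\sigma\le L^{1/3}/\gamma,\qquad \sigma\le\ell\le2L^{2/3}.$$

By (4), every $\xi$ with $|\xi|\le3.5L$ is within $(\frac12+o(1))\sigma$ of a node. At such a point,

$$\min_k s_k\ge-1\quad\text{implies}\quad\epsilon\ge-\sigma^2. \tag{6}$$

The following estimates are proved in the Appendix.

**Lemma 2.1.** *At any point of $\mathcal R$, the numbers $q_k=\ell^2+v_k^2$ satisfy*

$$\sum\frac1{q_k}\le\frac K{\sigma\ell},\qquad \sum\frac1{q_k^2}\ge\frac1{K\sigma\ell^3},\qquad \Big|\sum\frac{v_k}{q_k^2}\Big|\le\frac K{\ell^3},\qquad \Big|\sum\frac{v_k}{q_k}\Big|\le K\gamma .$$

**2.2. One step.** The next definition covers the Newton equations of both applications. Put $\iota=L^{-20}$.

**Definition 2.2.** *A direction $(\theta,\nu)$ at a point of $\mathcal R$ is admissible if the numbers $\pi_k=w_k(gs_k+e_k-\nu+2v_k\theta)$ satisfy*

$$\sum_k\pi_k=p,\qquad 2\sum_kv_k\pi_k+m\theta=f \tag{7}$$

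*for some parameters with*

$$w_k>0,\quad |w_k^{-1/2}-s_k|\le\iota,\quad |e_k|\le\iota,\quad f,g\in[\tfrac12,2],\quad -\frac1{L^2}\le p\le\frac1{30L},\quad 0\le m\le\frac\gamma L .$$

*An admissible step is a step (5) in such a direction, with $0<t\le2$, whose new slacks are all at least $-\iota$.*

**Lemma 2.3.** *An admissible step has the following properties.*

*(i) $\epsilon_+\le\epsilon+K(\sigma^2+\ell^2/\sigma^2)-\frac12(t\theta)^2$, and $|t\theta|\le K\ell$.*

*(ii) If $\epsilon\ge\sigma^2$, then $\theta\ge\sigma\ell/K$ and $|p\nu|+\big|\sum_k(\nu-2v_k\theta)/s_k\big|\le K\theta$.*

*(iii) If $m\theta^2\le1$, then some $\pi_k$ is negative.*

*Proof.* Let $W=\sum w_k$, and let a bar denote the average with weights $w_k/W$. Since $w_k^{-1/2}\le2q_k$, Lemma 2.1 gives $1/W\le K\sigma\ell^3$. We claim that

$$|\bar v|\le K\sigma,\qquad |\bar s|\le K\ell^2 .$$

If $\epsilon\ge\sigma^2$, then $s_k=q_k$ and $w_k=q_k^{-2}(1+O(\iota))$, so the claim follows from Lemma 2.1. If $\epsilon<\sigma^2$, then $|\epsilon|\le\sigma^2$ by (6). For $|v_k|\ge2\sigma$ this gives $w_k^{-1/2}\ge q_k/2$, hence $w_kv_k^2\le4/q_k$. Therefore $\overline{v^2}\le4\sigma^2+K/(\sigma^2W)\le K\sigma^2$, which again proves the claim.

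The first equation in (7) reads

$$\nu=2\bar v\theta+g\bar s+\bar e-p/W. \tag{8}$$

Here $-p/W\le K\sigma\ell^3/L^2\le K\sigma$. By (5),

$$\epsilon_+\le\epsilon+K\sigma|t\theta|+Kt\ell^2-(t\theta)^2. \tag{9}$$

Suppose that $\epsilon\ge\sigma^2$. Put $V=\sum w_k(v_k-\bar v)^2\le\sum w_kv_k^2\le K/(\sigma\ell)$. Subtracting $2\bar v$ times the first equation in (7) from the second gives

$$(4V+m)\theta=f-2\bar vp-2\sum w_k(v_k-\bar v)(gs_k+e_k).$$

We have $\bar vp=o(1)$. The last sum equals $g\big(\sum v_k/q_k-\bar v\sum1/q_k\big)+o(1)$, which is $O(\gamma)$ because $1/\ell\le5\gamma$. The right side is thus at least $1/4$. Since $m\le2/(\sigma\ell)$, we get $\theta\ge\sigma\ell/K$. Now (8) yields

$$|\nu|\le K\theta(\sigma+\ell/\sigma+\ell^2/L)\le K\ell\theta ,$$

and the rest of (ii) follows from Lemma 2.1.

In (9), the term $t\ell^2$ is at most $2\sigma^2$ when $\epsilon<\sigma^2$. Otherwise it is at most $K(t\theta)\ell/\sigma$, by (ii). Completing the square proves the first part of (i).

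That inequality also holds for every shorter step in the same direction, and the slacks remain at least $-\iota$ along the segment. A shorter step with $|t\theta|=K'\ell$ would end at $\epsilon_+\le(K-K'^2/2)\ell^2$. For a large absolute constant $K'$, this contradicts (4) and (6). Hence $|t\theta|\le K'\ell$.

Finally, suppose that $m\theta^2\le1$ and all $\pi_k\ge0$. Since $|v_k|\le7L$, equation (7) gives $f\le14Lp+\sqrt m<1/2$, a contradiction. □

**2.3. Many steps.** Fix $\tau_1\in(0,1]$, depending only on $\tau$. Call an admissible step *long* if $\epsilon<\sigma^2$ or $(t\theta)^2\ge\tau_1\sigma\ell$.

**Proposition 2.4.** *There are constants $\Gamma=\Gamma(\tau_1)$ and $c_1=c_1(\tau_1,\gamma)>0$ with the following property. Start at $\xi_0=0$ and $\epsilon_0\le L^{4/3}$, and take $j$ admissible steps.*

*(a) If $j\le c_1L^{2/3}$, the final point lies in $\mathcal R_0$.*

*(b) If all steps are long and $j\le c_1L$, the final point lies in $\mathcal R$. If moreover $\epsilon_0\le1$, it satisfies $\ell\le2\Gamma\sigma$.*

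*Proof.* (a) In $\mathcal R_0$ we have $\sigma=L^{1/3}/\gamma$ and $\ell^2/\sigma^2\le\sigma^2$. By induction and Lemma 2.3(i),

$$\epsilon_j+\tfrac12\sum_{i<j}(t_i\theta_i)^2\le L^{4/3}+Kj\sigma^2\le2L^{4/3},$$

provided $c_1$ is small. Since $\epsilon_j\ge-\sigma^2$, the sum of squares is at most $5L^{4/3}$. Cauchy–Schwarz gives $|\xi_j|\le\sqrt{5c_1}\,L\le L/2$.

(b) Put $\Gamma=8K/\tau_1$, with $K\ge1$ from Lemma 2.3(i). A long step from a point with $\Gamma\sigma\le\ell\le\sigma^3/\Gamma$ satisfies

$$\epsilon_+\le\epsilon-\tfrac14\tau_1\sigma\ell . \tag{10}$$

The condition $\ell\le\sigma^3/\Gamma$ holds throughout $\mathcal R_0$. There, (10) reduces $\ell$ by at least $\tau_1\sigma/8$ per step until $\ell\le\Gamma\sigma$. This takes at most $KL^{1/3}/\tau_1$ steps, so by (a) it happens inside $\mathcal R_0$.

From then on, $\ell\le2\Gamma\sigma$ is preserved. To see this, note that one step changes $\sigma$ by a factor $1+o(1)$, by (4), and that $\sigma^2\ge2\Gamma^2$ for small $\gamma$. If $\ell\le\Gamma\sigma$, Lemma 2.3(i) gives $\epsilon_+\le3\Gamma^2\sigma^2$. If $\Gamma\sigma\le\ell\le2\Gamma\sigma$, then (10) gives $\epsilon_+\le(1-\tau_1/(8\Gamma))\epsilon$. In both cases $\ell_+\le2\Gamma\sigma_+$.

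Consequently $\epsilon\le L^{3/4}$, and the sequence can leave $\mathcal R$ only by crossing the zone $2L\le|\xi|\le3L$. It enters this zone with a step of length $o(L)$. Inside it $\sigma\le1/\gamma$, so each step moves $\xi$ by at most $2K\Gamma/\gamma$. Crossing takes more than $\gamma L/(4K\Gamma)$ steps. □

## 3. Proof of Theorem 1.3

Let $M=N-n\ge N/2$ and $\xi^*=(\Theta-1)M$. The constraints are $s_k\ge0$ for $k\le n$, together with $M$ copies of $\xi\le\xi^*$. Let $\phi$ be their logarithmic barrier. Put $z_0=(0,L^{4/3})$ and $c=-\nabla\phi(z_0)$, so that $z_0$ minimizes $\Phi_1$. Up to a constant, the objective is a positive combination of all the slacks, so its feasible sublevel sets are bounded.

Consider an iterate in $\mathcal R$. Pair the Newton equation for $\Phi_{1/\Theta}$ with the vectors $(0,1)$ and $(1,2\xi)$. The result is (7), with $w_k=s_k^{-2}$, $e_k=0$, $g=1$ and

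$$p=\Theta\sum_k\frac1{s_k(z_0)},\qquad m=\frac M{(\xi^*-\xi)^2},\qquad f=\frac{\Theta M}{\xi^*}-\frac M{\xi^*-\xi}+2\Theta\sum_k\frac{u_k}{s_k(z_0)}-2\xi p .$$

Lemma 2.1, applied at $z_0$, shows that $0<p\le K\Theta\gamma/L$. It also shows that $|f-1|$ is at most $\gamma$ times a constant depending on $\Theta$. Finally, $m\le K\gamma^2/((\Theta-1)^2L)$. For small $\gamma$, every step (1) from this iterate is therefore admissible.

With $d_k=(\nu-2v_k\theta)/s_k$, we have $\pi_k=(1-d_k)/s_k$ and $\lambda^2=m\theta^2+\sum d_k^2$. So $\lambda\ge1$ by Lemma 2.3(iii).

If $\epsilon\ge\sigma^2$, Lemma 2.3(ii) gives

$$\lambda^2=-\nabla\Phi_{1/\Theta}^T\,\Delta z=f\theta-p\nu+\sum_kd_k\le K\theta .$$

Under (3) it follows that $(t\theta)^2\ge\tau^2\theta/K\ge\tau^2\sigma\ell/K$. Thus all steps are long, with $\tau_1=\tau^2/K$. Induction and Proposition 2.4 prove both assertions. □

## 4. Proof of Theorem 1.1

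By Proposition 1.4, it suffices to construct, for each large $N$, a positive definite matrix and a start $x_0$ with $x_0^TCx_0=N$. The condition number of the matrix and the ratios of the entries of $x_0$ must be polynomially bounded. The factor $\sqrt2$ in the decrement is absorbed by halving $\tau$.

**4.1. The matrix.** We pass to the cone over the polygon. For $z=(\alpha,X,Y)$, define $Az\in\mathbb R^N$ by

$$(Az)_k=Y-2u_kX+u_k^2\alpha\quad(k\le n),\qquad (Az)_k=\alpha\quad(k>n).$$

Recovering $z$ from $\alpha$ and two other entries shows that $|z|\le KL^3|Az|$. Put $\Lambda=L^{100}$ and $\psi(z)=\alpha-X/N$. Define $Q$ and $C$ by

$$z^TQz=N\psi(z)^2+\Lambda^{-1}|z|^2,\qquad x^TCx=\min_z\big\{\Lambda|x-Az|^2+z^TQz\big\}.$$

Then $C^{-1}=\Lambda^{-1}I+AQ^{-1}A^T$, so $\kappa_C\le N^{O(1)}$. The minimizer $z$ and the remainder $r=x-Az$ depend linearly on $x$, and they satisfy

$$Cx=\Lambda r,\qquad A^TCx=Qz. \tag{11}$$

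We associate with $x$ the point $(\xi,\eta)=(X/\alpha,Y/\alpha)$. Then $x_k=\alpha s_k+r_k$ for $k\le n$.

The starting point is

$$x_0=Az_0+\Lambda^{-1}A(A^TA)^{-1}Qz_0,\qquad z_0=\alpha_0(1,0,1),$$

where $\alpha_0=1+o(1)$ is chosen so that $x_0^TCx_0=N$. Its entries lie in $[1/2,L^3]$. Its minimizer is $z_0$, so $(\xi_0,\epsilon_0)=(0,1)$. It satisfies

$$|\alpha-1|\le\tfrac1{10},\qquad |Cx|\le L^5. \tag{12}$$

**4.2. Reduction to the plane.**

**Lemma 4.1.** *Suppose that $x>0$ satisfies (12) and that its planar point lies in $\mathcal R$. Then $\lambda\ge1$. Every step (1) preserves (12), and induces an admissible planar step of size between $t/2$ and $2t$.*

*Proof.* Let $d=\Delta x/x$ and $\tilde x=x+\Delta x$, with minimizer $\tilde z$ and remainder $\tilde r$. The Newton equation is

$$C\tilde x=(1-d)/x. \tag{13}$$

Hence $\tilde x^TC\tilde x=N-|d|^2$. This gives $|d|^2\le N$, $|\psi(\tilde z)|\le1$ and $|\tilde z|/\Lambda\le L^{-49}$.

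Put $\pi=\alpha C\tilde x$. Pairing $A^TC\tilde x=Q\tilde z$ with $(0,0,1)$ and $(0,1,2\xi)$ gives

$$\sum_{k\le n}\pi_k=O(L^{-40}),\qquad 2\sum_{k\le n}v_k\pi_k=\alpha\psi(\tilde z)+O(L^{-40}). \tag{14}$$

Except at the two nodes adjacent to $\xi$, we have $x_k\ge1/2$, so $|\pi_k|\le K\sqrt N$ by (13). Solving (14) for the two remaining entries bounds them by $KL^3$. Therefore $|C\tilde x|\le L^5$, and $|r|,|\tilde r|\le L^{-95}$.

Define $d_0,\theta,\nu$ by

$$\tilde z-z=d_0z+\alpha(0,\theta,\nu+2\xi\theta).$$

Comparing entries in $\Delta x=A(\tilde z-z)+\tilde r-r$ gives

$$s_k(d_k-d_0)=\nu-2v_k\theta+O(L^{-90})\ \ (k\le n),\qquad d_k=d_0+O(L^{-90})\ \ (k>n). \tag{15}$$

In particular $|d_0|\le2$. Each of the intervals $\pm[3.5L,4L]$ contains at least $\gamma L$ nodes, and hence a node with $|d_k|\le\gamma^{-3/2}$. Subtracting the equations (15) for these two nodes gives $|\theta|\le KL\gamma^{-3/2}=K\sqrt\gamma N$. Thus

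$$\psi(z)=\alpha+O(\gamma^2),\qquad \psi(\tilde z)=\alpha(1+d_0)+O(\sqrt\gamma).$$

By (13) and (11),

$$\sum_k(1-d_k)=x^TC\tilde x=N\psi(z)\psi(\tilde z)+o(1).$$

The left side is $N(1-d_0+O(\gamma))$, because $\sum_{k\le n}|d_k-d_0|\le\sqrt{nN}+2n$. Hence $1-d_0=\alpha^2(1+d_0)+O(\sqrt\gamma)$, that is,

$$\tilde\alpha=\alpha(1+d_0)=\frac{2\alpha}{1+\alpha^2}+O(\sqrt\gamma).$$

So $|\tilde\alpha-1|\le1/10$ and $|d_0|\le1/4$. Both $x$ and $\tilde x$ satisfy the convex conditions (12), and so does the next iterate.

For $k\le n$, substituting $\tilde r=\pi/(\alpha\Lambda)$ in (13) gives the exact identity

$$\pi_k=\frac{\alpha^2}{x_k^2+\Lambda^{-1}}\Big((1-d_0)s_k+\frac{2r_k}\alpha-\nu+2v_k\theta\Big).$$

Together with (14), this shows that $(\theta,\nu)$ is admissible, with $m=0$. The planar step has size $t/(1+td_0)$. Its new slacks are at least $-\iota$, since the new iterate is positive and satisfies (12).

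By Lemma 2.3(iii), some $\pi_k$ is negative. Then $d_k>1$ by (13), and $\lambda\ge|d|>1$. □

Part (a) of the theorem follows from Lemma 4.1 and Proposition 2.4(a).

**4.3. The steps are long.** Assume (3), and put $R=x^TCx-N$. We prove by induction, over the first $c_1L$ steps, that each step is long and that

$$|R|\le\sigma\sqrt N. \tag{16}$$

Initially $R=0$. At the current iterate, Proposition 2.4(b) allows us to use Lemma 4.1 and the bound $\ell\le2\Gamma\sigma$.

Expand $\lambda^2=\sum d_k-x^TC\Delta x$ using (11) and (15). This gives

$$\lambda^2=-d_0R+\alpha\psi(z)\theta+\sum_{k\le n}(d_k-d_0)+o(1). \tag{17}$$

By (15), $|d_0|\le2\lambda/\sqrt N$. Hence $|d_0R|\le2\lambda\sigma$.

If $\epsilon\ge\sigma^2$, then (15), (17) and Lemma 2.3(ii) give $\lambda^2\le2\lambda\sigma+K\theta$. Since $\sigma^2\le K\theta$, we get $\lambda^2\le K\theta$. As in Section 3, the step is long.

To propagate (16), we need a rough bound on $\lambda$ that also holds when $\epsilon<\sigma^2$. Apply (15) at one node with $v_k\in[2\ell,4\ell]$ and at one with $-v_k\in[2\ell,4\ell]$. This yields

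$$|\theta|\le K\ell\lambda,\qquad |\nu|\le K\ell^2\lambda .$$

It follows that $|d_k-d_0|\le K\ell\lambda/|v_k|$ whenever $|v_k|\ge2\ell$. There are at most $K\ell$ other nodes, and at these $|d_k-d_0|\le2\lambda$. Thus (17) gives $\lambda\le K\Gamma\sigma\log L$. In particular,

$$\lambda^2\le\tfrac12\sigma\sqrt N,\qquad |\theta|=o(L^{5/6}).$$

By (4), the second bound implies $\sigma_+\ge(1-t/2)\sigma$.

Finally, (13) gives $x^TC\Delta x=-R-\sum d_k$, so $2x^TC\Delta x=-R-\lambda^2$. Therefore

$$R_+=(1-t)R-t\lambda^2+t^2\Delta x^TC\Delta x .$$

Since $0\le\Delta x^TC\Delta x\le\lambda^2$, we conclude that

$$|R_+|\le(1-t)|R|+t\lambda^2\le(1-t/2)\sigma\sqrt N\le\sigma_+\sqrt N .$$

This completes the induction and proves (b). □

## 5. Proof of Theorem 1.2

This section is independent of Sections 2–4, and its constants may depend on the step rule. We build a variable that records the discretization error of the iteration. This variable drives two assets with small budgets into an oscillation that keeps every step short.

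**5.1. Simulating a recurrence.** Let $h>0$ be a small rational number. We call a rational number *short* if it has $O(\log(1/h))$ bits, and we assume that $h$ is short.

**Lemma 5.1.** *Let $V_1,V_2$ be polynomials of degree at most 3, with short coefficients of size $O(h^{-7})$. Let $e^0\in[0,1/2]$ be short, and let $p_1^0,p_2^0>0$ be fixed rationals. There are an instance with 33 assets and short data, a short point $x^0>0$, a function $e(x)$ and two coordinates $p_1,p_2$ of $x$ with the following properties.*

*At the multiple of $x^0$ with $x^TCx=S$, we have $(e,p_1,p_2)=(e^0,p_1^0,p_2^0)+O(h^4)$. Run (1) from this point. Suppose that the step sizes so far sum to at most $1/2$, and that all iterates so far have $|e|\le1$, $V_a(e)=O(1/h)$, and $p_a$ in a fixed compact subset of $(0,\infty)$. Then*

$$\Delta p_a=V_a(e)-p_a+O(h),\qquad e_+=(1-t)^2e+t^2+O(th^4), \tag{18}$$

*and $\Delta x_i/x_i=O(1)$ for all other assets.*

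*Proof.* We first construct a lower triangular system $y=1/x$, where $x=Ty$. Put $\eta=h^8$ and $\zeta=y_2-y_1$. Let $I$ be the set of the 28 pairs of nonnegative integers with sum at most 6. In the order listed, set

$$x_1=y_1,\qquad x_2=y_1+\beta y_2,\qquad x_3=\zeta+\beta y_3,$$
$$x_{ij}=y_1-\eta(i\zeta+jy_3)+\beta y_{ij}\qquad((i,j)\in I),$$
$$p_a=x_{31+a}=p_a^0\zeta+\sum_Ic^a_{ij}y_{ij}+\beta y_{31+a}\qquad(a=1,2).$$

The number $\beta>0$ will be very small. Define $e=1-\zeta y_3$.

*The coefficients.* The operator $P\mapsto P-2eP'$ multiplies $e^k$ by $1-2k\ne0$. So there are polynomials $P_a$ of degree at most 3 with $P_a-2eP_a'=V_a$. Choose the $c^a_{ij}$ so that

$$G_a(\zeta,y_3)=\sum_I\frac{c^a_{ij}}{1-\eta(i\zeta+jy_3)}$$

has $P_a(1-\zeta y_3)$ as its Taylor polynomial of degree 6 at the origin. This is possible because no nonzero polynomial of total degree at most 6 vanishes on $I$, so the matrix $(i^kj^l)_{(i,j),(k,l)\in I}$ is invertible. The $c^a_{ij}$ are short and of size $O(\eta^{-6}h^{-7})$. On bounded sets, the Taylor remainder and its gradient are $O(\eta h^{-7})=O(h)$.

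*The limiting system.* Newton's equation is $y+\Delta y=1/x-\Delta x/x^2$. For $\beta=0$ and $y_1=1$, it gives successively

$$\Delta y_1=0,\qquad \Delta\zeta=-\zeta,\qquad \Delta y_3=2/\zeta-y_3 .$$

Hence $e_+=(1-t)^2e+t^2$, and the derivative of $e$ along the Newton direction is $-2e$. Moreover,

$$p_a+\Delta p_a=G_a+\nabla G_a\cdot(\Delta\zeta,\Delta y_3)=P_a(e)-2eP_a'(e)+O(h).$$

The other relative steps are $O(1)$. So the assertions about the iteration hold in this limit.

*Making the matrix symmetric.* The matrix $M=T^{-1}$ is lower triangular, with diagonal entries at least 1. Number the assets $1,\dots,33$. For small $\omega>0$, put

$$b_i=\omega^{i-33},\qquad C_{ij}=C_{ji}=b_iM_{ij}\quad(i\ge j),\qquad B=\operatorname{diag}(b).$$

Then $B^{-1}C=M+O(\omega\|M\|)$, and the off-diagonal entries of $B^{-1/2}CB^{-1/2}$ are $O(\sqrt\omega\|M\|)$. Once $\beta$ is fixed as a power of $h$, take $\omega\le\beta^2$ to be a sufficiently high fixed power of $h$. Then $C$ is positive definite, and $E=B^{-1}CT-\mathrm{Id}$ has norm at most $\beta^2$. The Newton equation for $F$ becomes

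$$(\mathrm{Id}+E)(y+\Delta y)=1/x-\Delta x/x^2. \tag{19}$$

*The errors.* Let $x^0=Ty^0$, where $y^0=(1,2,1-e^0,0,\dots,0)$. Both $(x^0)^TCx^0$ and $S$ equal $b_1(1+O(\beta^2))$. So normalization multiplies $x^0$ by $1+O(\beta^2)$. We maintain

$$|y_1-1|\le\beta,\qquad \tfrac13\le\zeta\le2,\qquad \|y\|_\infty\le h^{-2}. \tag{20}$$

Under (20) and the hypotheses, all $x_i$ are bounded above and below by positive constants. The limiting Newton matrix is lower triangular, with diagonal entries at least 1 and all entries bounded by a fixed power of $1/h$. Its order is 33, so its inverse is also bounded by a fixed power of $1/h$.

Passing from the limiting system to (19) therefore changes $\Delta y$ and $\Delta x$ by at most $\beta h^{-K}$, where the integer $K$ does not depend on $\beta$. The choice $\beta=h^{K+4}$ proves (18) and the bound on the other relative steps.

It remains to check that (20) persists. We have $y+\Delta y=O(1/h)$. The first row of (19) gives

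$$y_1+\Delta y_1=\frac{2y_1}{1+y_1^2}+O(\beta^2/h)=1+O(\beta^2/h).$$

Convexity preserves the first and third conditions in (20). The second follows from $\zeta_+=(1-t)\zeta+O(th^4)$ and $\sum t\le1/2$. □

**5.2. Spinu's step.** Write $e=h/2+h^2r$, and take $V_a(e)=v_a(r)/h$ for fixed cubics $v_1,v_2$. Put

$$\vartheta=\Big(\max_a|v_a(r)|/p_a\Big)^{-1}.$$

Near the two points considered below, the rule (2) gives $t=h\vartheta+O(h^2)$. By (18), one iteration then agrees, up to $O(h)$, with the map

$$\Psi(r,p_1,p_2)=\big(r+\vartheta^2-\vartheta,\ \ p_1+\vartheta v_1(r),\ \ p_2+\vartheta v_2(r)\big).$$

We choose the cubics so that $\Psi$ has an attracting cycle through

$$Z_1=(0,1,2),\qquad Z_2=(6/25,2,1).$$

Let $r_a$ be the first coordinate of $Z_a$, and let $\bar a=3-a$. Put $\vartheta_1=6/5$, $\vartheta_2=3/5$ and $g_a=\vartheta_a(2\vartheta_a-1)\ne0$. At $r=r_a$, prescribe

$$v_a=-v_{\bar a}=\frac1{\vartheta_a},\qquad \frac{v_a'}{v_a}=\frac1{g_a},\qquad \Big(\frac{v_{\bar a}}{v_a}\Big)'=-\frac9{4g_{\bar a}} .$$

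Hermite interpolation gives cubics with rational coefficients that satisfy these conditions.

Near $Z_a$, the maximum defining $\vartheta$ is attained only at index $a$. Thus $\vartheta=p_a/v_a(r)$, and $\Psi$ is smooth there. Substitution shows that $\Psi(Z_a)=Z_{\bar a}$. In the coordinates $(p_a,p_{\bar a},r/g_{\bar a})$ near $Z_a$, the derivative of $\Psi$ at either point is

$$\begin{pmatrix}-1&1&-9/4\\2&0&0\\1&0&0\end{pmatrix}.$$

Its eigenvalues are $0,-\frac12,-\frac12$. In a suitable norm, $\Psi$ therefore maps a small fixed ball around $Z_a$ into the ball around $Z_{\bar a}$ with three quarters of the radius. For small $h$, errors of size $O(h)$ cannot take the iterates out of these two balls.

Apply Lemma 5.1 with $(e^0,p_1^0,p_2^0)=(h/2,1,2)$. Every step has $t\le2h$, so the oscillation lasts for at least $1/(4h)$ iterations. Throughout it, $\lambda\ge\delta\ge1$.

**5.3. Backtracking.** Let $h$ be a high power of $q$, and put $t_1=h$, $t_2=qh$. The equations

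$$e_{\bar a}=(1-t_a)^2e_a+t_a^2\qquad(a=1,2)$$

have a short positive solution with $e_a=O(h)$ and

$$e_2-e_1=\frac{q(1-q)}{1+q}h^2+O(h^3).$$

Put $\chi=(1-q)/2$. Choose affine polynomials $V_1,V_2$ so that the recurrence (18), without its error terms, alternates between $(e_1,1,\chi)$ and $(e_2,\chi,1)$ under the steps $t_1,t_2$. This prescribes two values of size $O(1/h)$ for each polynomial, so the slopes are $O(h^{-3})$. Apply Lemma 5.1, starting from the first of these two states.

Suppose that the steps have so far alternated between $t_1$ and $t_2$, with sum at most $1/2$. By (18), the accumulated error in $e$ is $O(h^4)$. The errors in $V_a(e)$, and hence in $p_a$, are $O(h)$.

At the next iteration, the scheduled step $t$ takes one of the $p_a$ from $1+O(h)$ to $\chi+O(h)$. Since $(1-\chi)/q>1$, every earlier trial step of the line search leaves the positive orthant. At the scheduled step, all ratios $1+t\Delta x_i/x_i$ are bounded below by a positive constant. Therefore

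$$F(x+t\Delta x)-F(x)=-t\lambda^2+O(t^2\lambda^2),$$

and the Armijo test accepts it. The schedule persists for $\lfloor1/(2h)\rfloor$ iterations, again with $\lambda\ge\delta\ge1$.

For either rule, take $h$ of order $1/H$ and small enough. Proposition 1.4 converts the instance into one with 66 assets, a correlation matrix with short entries, and the standard start. It does not change the steps chosen by either rule. □

## 6. Appendix

**6.1. Proof of Lemma 2.1.** By (4), at least $\ell/\sigma$ nodes satisfy $|v_k|\le2\ell$. Each has $q_k\le5\ell^2$, which proves the lower bound.

For the other three bounds, note that the counting function of the nodes differs from $\int_{-\infty}^u\rho$ by at most 1. Let $G$ be a smooth function that vanishes at infinity. Integration by parts gives

$$\Big|\sum_kG(v_k)-\frac1\sigma\int_{-7L}^{7L}G\Big|\le\int_{\mathbb R}|G'|+J(G),\qquad J(G)=\int_{-7L}^{7L}|G(v)|\,|\rho(\xi+v)-\rho(\xi)|\,dv .$$

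We always have $|\rho(\xi+v)-\rho(\xi)|\le K\gamma|v|/L$. Moreover, either $\ell^2\le L^{3/4}$ (the first case), or the point lies in $\mathcal R_0$ and this difference vanishes for $|v|\le L/2$ (the second case).

For $G=1/(\ell^2+v^2)$, the main term is at most $\pi/(\sigma\ell)$, and $\int|G'|=2/\ell^2\le2/(\sigma\ell)$. In the first case $J\le K\gamma L^{-1}\log L$, and in the second $J\le K\gamma/L$. Both are at most $K/(\sigma\ell)$.

For $G=v/(\ell^2+v^2)^2$, the main term vanishes and $\int|G'|\le K/\ell^3$. In the first case $J\le K/(L\ell)$, and in the second $J\le K/L^2$. Both are at most $K/\ell^3$.

For $G=v/(\ell^2+v^2)$, the main term vanishes, $\int|G'|=2/\ell\le10\gamma$, and $J\le K\gamma$. □
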